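# Unweighted Coalitional Manipulation in Convex Scoring Rules: A Conditional Dichotomy and Hardness beyond Two Manipulators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Coalitional Unweighted Manipulation problem asks whether $k$ additional voters can make a designated candidate a winner. Baumeister and Rothe asked for a dichotomy of this problem in scoring rules. We give one for all polynomial-time computable convex scoring rules, whose scores may be exponentially large. The problem is NP-complete if the rule has polynomially many distinct scores. Otherwise it is not NP-hard, assuming that SAT needs time $2^{n^\delta}$ for some $\delta>0$ and all large $n$. The result extends to rules made of few pieces, each convex or else concave with bounded ratios of consecutive gaps. We also prove that manipulation is NP-complete for every strictly convex rule and every fixed $k\ge4$, and for the Dowdall rule and every fixed $k\ge2$. In contrast, there is a concave rule with pairwise distinct scores that can be manipulated in polynomial time.

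## 1 Introduction

Several election problems have been classified for whole classes of scoring rules. Hemaspaandra and Hemaspaandra [6] did this for manipulation with weighted votes. Betzler and Dorn [2] and Baumeister and Rothe [1] did it for the Possible Winner problem in pure scoring rules. Manipulation with unweighted votes is a special case of both problems, and Baumeister and Rothe close their paper by asking for a dichotomy for it.

This special case leaves a reduction little to work with. The nonmanipulators determine only how many more points each candidate may receive. Every manipulator must then hand out the entire scoring vector. A reduction cannot choose these numbers, and it cannot ignore those it has no use for.

Xia et al. [13] proved NP-completeness for a specially constructed scoring rule. Betzler et al. [3] and Davies et al. [4] proved it for Borda with two manipulators. Hemaspaandra and Schnoor [7] gave a polynomial-time algorithm for rules with boundedly many distinct scores. They conjectured that intermediate complexities occur, and remarked that further rules might be easy. Keller et al. [11] study approximations, and Guo et al. [5] study a multiwinner variant with scores in arithmetic progression.

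We answer the question of Baumeister and Rothe for a class of rules that we call *regular*. It contains every convex rule, that is, every rule in which moving up one position is worth at least as much near the top as near the bottom. Examples are plurality, Borda, truncated Borda, and the Dowdall rule $(1,\frac12,\dots,\frac1m)$. The class also contains all geometric rules with rational ratio [12], all concave rules with polynomially bounded integer scores, and all rules with boundedly many distinct scores. Our results are for the nonunique-winner model.

- A regular rule with polynomially many distinct scores is NP-complete to manipulate. Under the assumption on SAT stated above, no other regular rule is (Theorem 3.6).
- Every strictly convex rule is NP-complete to manipulate for each fixed coalition size $k\ge4$. For Dowdall this holds for each $k\ge2$ (Theorem 3.7). To our knowledge, no hardness result has been published for Dowdall or for any geometric rule other than Borda and its affine equivalents.
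- Restrictions of this kind are needed unless P = NP. Manipulation is in P for a strictly convex rule with two manipulators, and for a concave, nonpure rule with distinct scores and any number of manipulators (Section 4).

We do not classify all scoring rules.

The main new tool is a selection lemma (Lemma 3.4). If the scores grow quickly, it lets a reduction keep any chosen scores from a suitable window and discard all others, whatever additive relations hold among them. The standard ingredients are the construction of nonmanipulators [2, 4, 13], the reformulation as a packing problem [4], and the dynamic program of [7]. Part 1 of Lemma 3.3 is the Borda reduction of [3, 4] with an error term added.

## 2 Definitions and Notation

A *scoring rule* specifies for each number $m$ of candidates a vector $\alpha=(\alpha_1,\dots,\alpha_m)$ of integers with $\alpha_1\ge\dots\ge\alpha_m\ge0$. We always assume that its binary encoding is computable in time polynomial in $m$. Rational vectors are scaled to integers. A vote is a linear order of the candidates and gives $\alpha_j$ points to its $j$th candidate. The candidates with the most points win. A rule is *pure* if each vector arises from the preceding one by inserting an entry. We do not assume purity.

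> **Coalitional Unweighted Manipulation (CUM)**
>
> **Given:** A set $C$ of candidates, a list $V$ of votes, a candidate $c\in C$, and a number $k$ in unary.
>
> **Question:** Can $k$ votes be added to $V$ so that $c$ is a winner?

We write $\mathrm{CUM}_k$ when $k$ is fixed. These problems are in NP.

The *gaps* of $\alpha$ are the numbers $\alpha_j-\alpha_{j+1}$. A *stretch* is a list of consecutive entries of $\alpha$. It is *convex* if its gaps are nonincreasing in $j$, *strictly convex* if they are strictly decreasing, and *concave* if they are nondecreasing. A concave stretch is *$R$-concave* if consecutive positive gaps have ratio at most $R$. A rule is convex, strictly convex, or concave if all its vectors are.

A rule is *regular* if, for some integer $R$, its vector for $m$ candidates can be cut into $m^{o(1)}$ stretches, each convex or $R$-concave. For example, a concave rule with $\alpha_1\le 2^{m^{o(1)}}$ is regular: cut wherever a positive gap more than doubles.

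Let $D(m)$ be the largest number of distinct scores in a vector for at most $m$ candidates. A rule is *diverse* if there is an $\varepsilon>0$ with $D(m)\ge m^\varepsilon$ for all large $m$. This is what we mean by polynomially many distinct scores.

To rule out NP-hardness we use an almost-everywhere variant of the Exponential Time Hypothesis [9] with a much weaker exponent.

> **Assumption A.** There is a $\delta>0$ such that every deterministic algorithm for SAT, for all large $n$, takes more than $2^{n^\delta}$ steps on some formula of length at most $n$.

We reduce from two problems that are NP-complete even with unary numbers, as shown by Yu et al. [14] and Hulett et al. [8], respectively.

> **Permutation Sum**
>
> **Given:** Integers $X_1,\dots,X_n$ with sum $n(n+1)$.
>
> **Question:** Are there permutations $\pi,\pi'$ of $\{1,\dots,n\}$ with $\pi(l)+\pi'(l)=X_l$ for all $l$?

> **Distinct 3-Partition**
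>
> **Given:** An integer $B$ and $3q$ distinct positive integers below $B$ with sum $qB$.
>
> **Question:** Can these $3q$ integers be partitioned into triples of sum $B$?

## 3 The Dichotomy Result

We first translate manipulation into a problem about items and bins. We then treat slowly and quickly growing scores separately, and combine the two cases in Theorems 3.6 and 3.7.

### 3.1 Items and Bins

The manipulators may be assumed to rank $c$ first. Another candidate $d$ may then receive at most
$$\mathit{score}_V(c)+k\alpha_1-\mathit{score}_V(d)$$
points from them. Call this the *allowance* of $d$.

A successful manipulation exists if and only if $k$ copies of each of $\alpha_2,\dots,\alpha_m$ can be distributed so that each candidate other than $c$ gets exactly $k$ numbers and stays within its allowance. Indeed, such a distribution is a $k$-regular bipartite multigraph between candidates and positions, and it splits into $k$ perfect matchings (cf. [4, Theorem 2]).

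A *size sequence* is a sequence of integers $0=x_0<x_1<\dots<x_N$ whose gaps $g_i=x_i-x_{i-1}$ are nondecreasing. Thus
$$g_i\ge x_i/N. \tag{1}$$

Consider a convex or concave stretch with at least $N+3$ distinct scores. Repetitions occur at only one of its ends, so it contains $N+1$ distinct consecutive entries outside positions 1 and 2. In the convex case, their distances from the smallest of them form a size sequence. In the concave case, their distances from the largest do.

An *instance* on a size sequence uses some consecutive sizes $x_i,\dots,x_j$. It has $k$ items of each of these sizes and $j-i+1$ bins. Each bin has a *target*, given as an integer combination of sizes with unary coefficients. A solution puts exactly $k$ items into each bin. In a *packing* instance, the load of every bin must be at most its target. In a *covering* instance, it must be at least its target.

**Lemma 3.1.** *A packing instance on a size sequence from a convex stretch of $\alpha$ can be transformed in polynomial time into an equivalent CUM instance with $m$ candidates and $k$ manipulators. The same holds for covering instances and concave stretches.*

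**Proof.** Suppose the sizes used correspond to positions $a,\dots,b$, where $a\ge3$. Let $\alpha_*$ be the score corresponding to $x_0$. We take candidates $c,d_2,\dots,d_m$ with the following allowances.

- Candidates $d_a,\dots,d_b$ represent the bins. A target $t$ becomes the allowance $k\alpha_*+t$ for packing and $k\alpha_*-t$ for covering.
- For $j>b$, the allowance of $d_j$ is $k\alpha_j$.
- For $2<j<a$, it is $k\alpha_1$. For $j=2$, it is at least $k\alpha_1$.

By induction on $j=m,m-1,\dots,b+1$, candidate $d_j$ must receive $k$ scores of value $\alpha_j$. By exchanging scores, we may assume that $d_2,\dots,d_{a-1}$ receive the largest ones. What remains is the given instance.

We now realize these allowances. The $m$ cyclic shifts of a linear order give all candidates the same score. Choose an order in which a candidate $d$ is adjacent to $d_2$, and swap the two in the shift where they occupy positions $j,j+1$. This transfers $\alpha_j-\alpha_{j+1}$ points between them, in whichever direction we like.

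For $j\ge3$, the required score difference between $d_j$ and $c$ is an integer combination of gaps with polynomially bounded coefficients. So polynomially many transfers suffice. Finally, transfer $\alpha_1-\alpha_m$ points from $d_2$ to every other candidate, and repeat until $d_2$ has no more points than $c$. This takes polynomially many rounds. ∎

A size sequence is *$(L,k)$-flat* if
$$g_{i+L}\le\Bigl(1+\frac1{2kL}\Bigr)g_{i+1}\qquad\text{for some }0\le i\le N-L.$$
It is *$h$-steep* if $g_{i+h}\ge2g_i$ for all $1\le i\le N-h$. Summing gaps shows that an $h$-steep sequence satisfies $x_{i+h}\ge2x_i$.

**Lemma 3.2.** *Every size sequence is $(L,k)$-flat or $2kL^2$-steep.*

**Proof.** If it is not flat, its gaps grow by a factor of at least $1+1/(2kL)$ in every $L$ steps. Moreover, $(1+1/(2kL))^{2kL}\ge2$. ∎

### 3.2 Flat Sequences

**Lemma 3.3.**

1. *Given a Permutation Sum instance with $n$ numbers and an $(n,2)$-flat size sequence, one can construct in polynomial time an equivalent packing instance, and an equivalent covering instance, with $k=2$.*
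2. *Fix $k\ge3$. Given a Distinct 3-Partition instance, one can compute a polynomially bounded $L$ with the following property. On any $(L,k)$-flat size sequence with strictly increasing gaps, an equivalent packing instance can be constructed in polynomial time.*

**Proof.** Let $i$ witness flatness, with $L=n$ and $k=2$ in part 1. Put $G=g_{i+1}$ and
$$y_j=x_{i+j}-x_i=jG+e_j\qquad(1\le j\le L).$$
Then $0=e_1\le\dots\le e_L\le G/(2k)$. We may work with the sizes $y_1,\dots,y_L$, since adding $kx_i$ to all targets undoes the shift. We call $j$ the *index* of an item of size $y_j$.

*Part 1.* For packing, use the targets $X_lG+2e_n$. Two items fit into bin $l$ exactly if their indices sum to at most $X_l$. For covering, use the targets $X_lG$. Two items cover bin $l$ exactly if their indices sum to at least $X_l$. All indices together sum to $\sum_lX_l$, so in either case equality must hold in every bin.

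*Part 2.* We first turn triples into $k$-sets. Let $K=B+k$ and $M=k(q+1)K+1$. For $1\le l\le q$, define
$$I_l=\{M+lK+1,\dots,M+lK+k-3\},\qquad T_l=B+\sum I_l .$$
These sets are empty if $k=3$. Let $I$ consist of the $3q$ given numbers and the *padding numbers* in $I_1,\dots,I_q$.

Suppose $I$ is partitioned into $k$-sets with sums $T_1,\dots,T_q$. By the choice of $M$, each set contains exactly $k-3$ padding numbers. Any choice of $k-3$ padding numbers other than $I_1$ has sum greater than $T_1$. Hence the first set contains $I_1$, and inductively the $l$th set contains $I_l$. So such a partition exists exactly if we started from a yes-instance.

Let $L=\max I$. From the $k$ copies of $y_1,\dots,y_L$, set aside one item of index $j$ for each $j\in I$. Sort the remaining items and cut them into $L-q$ consecutive groups of $k$. Every index still occurs at least $k-1$ times, so indices in one group differ by at most one.

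For each group, create a bin whose target is the total size of the group. Add $q$ bins with targets $T_lG+ke_L$. A partition of $I$ with sums $T_l$ gives a solution.

Conversely, consider any solution. A bin with intended index sum $J$ has a target below $(J+1)G$, so its actual index sum is at most $J$. Comparing totals gives equality in every bin.

The gaps are strictly increasing. Thus replacing two indices $j,j'$ with $j+2\le j'$ by $j+1,j'-1$ strictly reduces the total size. Each group is therefore the unique lightest multiset of $k$ items with its index sum, and its bin must contain exactly that multiset. The other $q$ bins partition $I$ with sums $T_l$. ∎

### 3.3 Steep Sequences

Steep sequences can have many additive relations, as the powers of two do, and approximate relations of arbitrary precision. The next lemma allows us to disregard them.

**Lemma 3.4 (Selection).** *Fix $k\ge3$. For $h,\ell\ge1$ there is an $N$, polynomial in $h\ell$, with the following property. Given an $h$-steep size sequence $x_0,\dots,x_N$, one can compute in polynomial time an index $f$ such that the following holds, both for packing and for covering.*

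*Let $U$ be any multiset of $kq$ items with sizes among $x_{f+1},\dots,x_{f+\ell}$, at most $k$ of each size. Let $t_1,\dots,t_q$ be targets in $[0,kx_{f+\ell}]$. Then one can construct in polynomial time an instance on $x_{f+1},\dots,x_N$ that is solvable if and only if $U$ can be divided into $q$ bins of $k$ items that meet these targets.*

**Proof.** Every unwanted item near the window will get a bin of its own, in which $k-1$ much larger items are forced to occupy the other slots. Put
$$\beta=h\lceil3\log_2N\rceil,\qquad w=\ell+\beta,\qquad J=kw(\beta+1)^k+1 .$$
Then $x_{i+\beta}\ge N^3x_i$. Take $N=C_k(h\ell)^{k+3}$, with a constant $C_k$ large enough that
$$(J+1)(w+2\beta)\le \frac N2,\qquad 4hk^2w\le N,\qquad \binom{\lceil N/(4h)\rceil}{k-1}>(N+1)^{k-2}. \tag{2}$$
This is possible because the left sides of the first two inequalities are $O((h\ell\log N)^{k+2})$, and the third holds once $N/h^{k-1}$ is large.

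*Step 1: Anchors.* Consider the sizes $x_N,x_{N-h},x_{N-2h},\dots$ with index greater than $N/2$. There are at least $N/(2h)$ of them. Let $z$ be the smallest. Each is at least twice the next, so the sums of distinct subsets differ by at least $z$.

Call a $(k-1)$-element subset an *anchor* if its sum has distance at least $z/2$ from every sum of at most $k-2$ sizes of the whole sequence, repetitions allowed. There are at most $(N+1)^{k-2}$ such sums, and each excludes at most one subset. By (2), we can greedily find $kw$ pairwise disjoint anchors. Fix them.

*Step 2: The window.* Consider the indices $f=j(w+2\beta)$ for $1\le j\le J$. For each, put
$$\Lambda=x_{f+w},\qquad \eta=x_{f-\beta}.$$
Call $f$ *bad* if there are a fixed anchor, with sum $s$, and a multiset $Y$ of at most $k$ sizes, all greater than $\Lambda$, such that
$$-(k+1)\Lambda\ \le\ \sum Y-s\ \le\ \Lambda+\frac{\Lambda}{2N} \tag{3}$$
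and $|\sum Y-s|>\eta$. We show that some $f$ is not bad.

List such a $Y$ as $y_1\ge y_2\ge\cdots$, and put $\rho_i=s-y_1-\dots-y_{i-1}$. By (1), $y_i-\Lambda\ge y_i/N$. Since $\rho_i=\sum_{j\ge i}y_j-(\sum Y-s)$, condition (3) gives
$$\frac{y_i}{2N}\le\rho_i\le(2k+1)y_i .$$
Once $s,y_1,\dots,y_{i-1}$ are known, $y_i$ is thus confined to an interval whose endpoints have ratio $2N(2k+1)<N^3$. This interval contains at most $\beta$ sizes, and it does not depend on $f$. So at most $kw(\beta+1)^k<J$ pairs $(s,Y)$ witness badness, over all $f$ together.

A witness for $f$ satisfies
$$x_{f-\beta}<\Bigl|\sum Y-s\Bigr|\le x_{f+w+\beta}.$$
These ranges are disjoint for our $J$ choices of $f$. Hence some $f$ is not bad. As $k$ is fixed, exhaustive search finds one in polynomial time.

*Step 3: The instance.* Call the sizes $x_{f+1},\dots,x_{f+w}$ *fine* and the larger sizes *coarse*. There are $Q=kw-kq$ fine items outside $U$. We create three kinds of bins.

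- There are $q$ *main bins* with targets $t_1,\dots,t_q$.
- For each fine item $u$ outside $U$, there is an *absorber*. It has its own anchor, of sum $s$, and its target is $s+u$.
- Set aside one item for each element of the anchors used. Since $k$ divides $Q$, the remaining coarse items can be split into groups of $k$. Do so arbitrarily, and give each group a *storage bin* whose target is the total size of the group.

There are $N-f$ bins in all, as required. A solution for $U$ extends to a solution of this instance in the evident way.

*Step 4: The converse.* Consider any solution of the instance. The sum of all targets differs from the sum of all item sizes by
$$\sigma=\Bigl|\sum_l t_l-\sum U\Bigr|\le k\ell x_{f+\ell}\le\frac{\Lambda}{2N}.$$
All loads deviate from their targets in the same direction, so each deviates by at most $\sigma$. In particular, main bins have load less than $\Lambda$ and contain only fine items.

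Let $Y$ be the multiset of coarse items in an absorber with target $s+u$. Its fine items contribute at most $k\Lambda$, so (3) holds. Since $f$ is not bad,
$$\Bigl|\sum Y-s\Bigr|\le\eta. \tag{4}$$
As $\eta<z/2$, the definition of an anchor gives $|Y|\ge k-1$. Thus an absorber contains at most one fine item.

We claim that it contains exactly one. By (1), $\eta\le g_{f+1}/N^2$, so both $\eta$ and $Q\eta$ are smaller than $g_{f+1}$ and hence than every fine size.

For covering, (4) shows that the coarse items alone do not reach $s+u$, which proves the claim. For packing, (4) shows that the coarse items in the storage bins fill their combined targets up to at most $Q\eta$. No fine item fits there. The $Q$ fine items outside the main bins therefore lie in the $Q$ absorbers, one in each.

Let $u'$ be the fine item in the absorber for $u$. Distinct fine sizes differ by more than $\eta$. Hence (4) gives $u'\le u$ for packing and $u'\ge u$ for covering.

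For packing, it follows that for every threshold the main bins hold at least as many items above it as $U$ does. So their $j$th largest item is at least the $j$th largest item of $U$, for all $j$. Replacing the former by the latter gives a solution for $U$. For covering, the same argument applies with the inequalities reversed. ∎

**Lemma 3.5.** *Fix $k$ and $R$. Given a Permutation Sum instance with $n$ numbers and an $h$-steep size sequence whose length is at least a suitable polynomial in $nh$, one can construct in polynomial time*

1. *an equivalent packing instance, if $k\ge4$;*
2. *an equivalent covering instance, if $g_{i+1}\le Rg_i$ for all $i$ and $k\ge12R+17$.*

**Proof.** We may assume that no value $s$ occurs among the $X_l$ more often than there are pairs $(i,j)\in\{1,\dots,n\}^2$ with $i+j=s$. Otherwise, replace the input by the no-instance $(2,3,7,8)$.

*A choice problem.* For each pair $(i,j)$, form the increasing quadruple
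$$(p_1,p_2,p_3,p_4)=(0,\ n+i,\ 2n+j,\ 3n+i+j).$$
A *choice* takes either $p_1,p_4$ or $p_2,p_3$ from each quadruple. Let $S$ be the multiset consisting of

- $n^2-n$ zeros,
- one copy of each of $n+1,\dots,3n$, and
- the $n^2$ numbers $3n+i+j$, with one copy of $3n+X_l$ removed for each $l$.

A choice yields $S$ exactly if the pairs $(i,j)$ for which it takes $p_2,p_3$ solve the Permutation Sum instance. Since $p_1+p_4=p_2+p_3$, all choices have the same total, and this total equals $\sum S$. Consequently:

> $(*)$ Suppose the chosen numbers can be matched with $S$ so that each is at least its partner, or so that each is at most its partner. Then they form $S$.

*Levels.* By Lemma 3.4, applied to an initial part of the sequence, it suffices to describe a multiset $U$ and targets. We use $O(n^2)$ sizes from the window, called *levels*. Each level is at least $4k$ times the next smaller one, with one exception in part 2. Levels can be picked from the bottom up in a window of length $\ell=O(hn^2)$. Every target will be a sum of at most $k$ levels.

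We may use bins with any number $s\le k$ of *slots*. To reduce a bin to $s$ slots, give it a private level above all nonprivate levels, put $k-s$ items of that size into $U$, and add their total to its target. Going through the private levels from the top, these items must lie in their own bin. In packing they fit nowhere else, and in covering the bin cannot reach its target without them.

Below the private levels comes a block of levels for each quadruple. Below the blocks come levels $z_1<\dots<z_{2n^2+1}$. For $i\le2n^2$, we put one *tail item* of size $z_i$ into $U$. It represents the $i$th smallest element of $S$.

*Part 1.* Let $\theta(p)$ be the largest tail item representing a number at most $p$, or $0$ if there is none. The block of a quadruple has levels $a>b>b'>y$. We use two items of size $a$, three of size $b$, three of size $b'$, and two of size $y$. The quadruple has four bins:

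| label | slots | target |
|---|---|---|
| $p_1$ | 2 | $a+\theta(p_1)$ |
| $p_2$ | 3 | $a+y+\theta(p_2)$ |
| $p_3$ | 3 | $a+y+\theta(p_3)$ |
| $p_4$ | 4 | $a+2y+\theta(p_4)$ |

Suppose a choice yields $S$. Give each chosen bin with $s$ slots one item $a$, then $s-2$ items $y$, and a tail item representing its label. The two other bins have six slots together and take the items $b,b'$. This is a solution.

Conversely, consider any solution, and go through the blocks from the top. We show inductively that the items of each block fill two of its bins completely. They also leave each of the other two with one slot and remaining capacity $\theta(p)$, where $p$ is its label.

The ten items of the current block fit neither into earlier bins, by induction, nor into later bins, whose targets are too small. So they lie in the block's own twelve slots. The two items $a$ lie in different bins, which we call *holders*.

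A holder with $s$ slots has no room for $b$ or $b'$, and has room for at most $s-2$ items $y$. It thus contains at most $s-1$ items of the block. Since there are ten items, both holders attain this bound and the other two bins are full. This proves the inductive claim.

There are only two items $y$. So the holders have labels $\{p_1,p_4\}$, $\{p_2,p_3\}$, $\{p_1,p_2\}$, or $\{p_1,p_3\}$. The tail items occupy the holders' last slots, which matches each holder's label with an element of $S$ that is no larger. In the last two cases, replace $p_1$ by the missing one of $p_2,p_3$. This only increases a label, and it produces a choice. By $(*)$, this choice yields $S$.

*Part 2.* Now let $\theta(p)$ be the smallest tail item representing a number at least $p$, or $z_{2n^2+1}$ if there is none. Put $r=3R+4$.

The block of a quadruple has levels $a>v>y$, where, exceptionally, $v$ is the smallest size that is at least $3y$. Since $x_{i+1}\le(R+1)x_i$ for $i\ge1$, we have
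$$3y\le v\le(r-1)y.$$
We use two items $a$, four items $v$, and $4r$ items $y$. For each quadruple we also add $4r+4$ *fillers*, on separate levels below $z_1$.

The four bins have labels $p_1,p_2,p_3,p_4$ and *types* $0,1,1,2$, respectively. The *standard content* of type $j$ consists of $4-2j$ items $v$ and $2rj$ items $y$. A bin has one slot more than its standard content needs, hence at most $4r+1\le k$ slots. Its target is the total size of its standard content plus $\theta(p)$, where $p$ is its label.

Suppose a choice yields $S$. Give each chosen bin its standard content and a tail item representing its label. Give each other bin one item $a$, and fill its remaining slots with fillers. This is a solution.

Conversely, consider any solution, and go through the blocks from the top. Assume inductively that the items of all earlier blocks lie in their own bins. Items below the current block contribute at most $y/4$ to any bin.

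Take two bins of the block that contain no item $a$. Let their types be $j,j'$, and put $d=2-j-j'$. The items $v,y$ have total size $\Omega=4v+4ry$. The two standard contents have total size $\Omega-2d(ry-v)$.

If $d<0$, this exceeds $\Omega$ by at least $2y$, so the two bins cannot both be covered.

If $d>0$, the two bins have $4r+6-2d(r-1)$ slots together. They therefore miss at least $2d(r-1)-2$ of the $4r+4$ items $v,y$. Their items $v,y$ fall short of their standard contents by at least
$$\bigl(2d(r-1)-2\bigr)y-2d(ry-v)=2d(v-y)-2y\ge2y,$$
which is again impossible.

Hence $d=0$. Any three of the four bins include a pair with $d\ne0$. So exactly two bins contain no item $a$, and their labels are $\{p_1,p_4\}$ or $\{p_2,p_3\}$.

These two bins need all items $v,y$. In each of them, these items have total size within $y/4$ of the standard content, and their number is within one of the standard number. Since $v-y\ge2y$, any nonstandard content with such a number of items differs from the standard one in size by at least $y$. So both contents are standard, and all items of the block lie in its own bins. This completes the induction.

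Each bin without an item $a$ has one slot left, which must hold a tail item of size at least $\theta(p)$. By $(*)$, the labels of these bins form $S$. ∎

### 3.4 The Main Theorems

**Theorem 3.6.**

1. *CUM is NP-complete for every regular, diverse scoring rule. This holds even with boundedly many manipulators, and with at most four if the rule is convex.*
2. *Under Assumption A, CUM is not NP-hard for any scoring rule that is not diverse.*

*Thus, under Assumption A, CUM for a regular rule is NP-complete if and only if the rule is diverse.*

**Proof.** For part 1, take a Permutation Sum instance with $n$ numbers, and let $h=4n^2$. Let $N$ be large enough for Lemma 3.5 with $k=4$ and with $k=12R+17$. This $N$ is polynomial in $n$.

By diversity and regularity, some vector with polynomially many candidates has a convex or $R$-concave stretch with at least $N+3$ distinct scores. We find it by exhaustive search and extract a size sequence. For a convex rule we take a convex stretch.

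By Lemma 3.2, the sequence is $(n,2)$-flat or $h$-steep. Apply part 1 of Lemma 3.3 in the first case and Lemma 3.5 in the second. Lemma 3.1 turns the result into an equivalent CUM instance with $2$, $4$, or $12R+17$ manipulators. The last value is needed only for concave stretches.

For part 2, we use the dynamic program of [7]. It treats the candidates one at a time and records how many copies of each distinct score have been used. Apart from a polynomial factor, it runs in time $(km+1)^{O(D(m))}$.

Suppose SAT reduces to CUM in time $n^\gamma$, and let $\varepsilon=\delta/(2\gamma)$. Since the rule is not diverse, $D(m)<m^\varepsilon$ for infinitely many $m$. For such an $m$, put $n=\lfloor m^{1/\gamma}\rfloor$. Formulas of length at most $n$ are mapped to instances with at most $m$ candidates and at most $m$ manipulators. They are thus decided in time $m^{O(m^\varepsilon)}$, which is less than $2^{n^\delta}$ for large $m$. This contradicts Assumption A. ∎

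**Theorem 3.7.** *For every strictly convex scoring rule, $\mathrm{CUM}_k$ is NP-complete for each $k\ge4$. Suppose in addition that, for some $\varepsilon>0$ and all large $m$, the ratio of the largest gap to the smallest positive gap is at most $2^{m^{1-\varepsilon}}$. Then $\mathrm{CUM}_k$ is NP-complete for each $k\ge2$.*

**Proof.** Given a formula, compute equivalent instances of both Distinct 3-Partition and Permutation Sum. For $k\ge3$, take $L$ from part 2 of Lemma 3.3. For $k=2$, let $L$ be the number of integers in the Permutation Sum instance. Put $h=2kL^2$.

A strictly convex vector has at least $m-1$ distinct scores. So it yields a size sequence with $N=m-4$ and strictly increasing gaps.

For $k\ge4$, choose a polynomially bounded $m$ that is large enough for Lemma 3.5. If the sequence is $(L,k)$-flat, use Lemma 3.3. Otherwise it is $h$-steep, and we use Lemma 3.5. In both cases Lemma 3.1 completes the reduction.

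An $h$-steep sequence has $g_N/g_1\ge2^{\lfloor(N-1)/h\rfloor}$. Under the additional hypothesis, this is impossible once $m$ exceeds a suitable polynomial in $h$. The sequence is then flat, and Lemma 3.3 applies for every $k\ge2$. ∎

The Dowdall rule has gaps proportional to $1/(j(j+1))$, so it satisfies both hypotheses. So does the rule $\alpha_j=(m-j)^d$ for each integer $d\ge2$.

## 4 Limits of the Results

We first show that the second half of the dichotomy cannot be strengthened to membership in P. Under Assumption A, this confirms the conjecture of Hemaspaandra and Schnoor [7] that intermediate cases exist.

**Corollary 4.1.** *Under Assumption A, there is a pure convex scoring rule for which CUM is neither in P nor NP-hard.*

**Proof.** The proof of Theorem 3.6 gives a constant $\gamma$ such that a formula of length $n\ge2$ reduces to CUM for any convex vector with at least $n^\gamma$ distinct scores. The reduction is polynomial in $n$ and the length of that vector's encoding.

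Fix an integer $\lambda>\gamma/\delta$. Consider the rule $(d-1,\dots,1,0,\dots,0)$, where $d=1$ for $m=1$, and $d$ grows by one with each new candidate as long as $d<(\log_2m)^\lambda$. This rule is pure and convex. It is not diverse, so CUM is not NP-hard.

It has $n^\gamma$ distinct scores already for $m=2^{O(n^{\gamma/\lambda})}$. A polynomial-time algorithm for CUM would therefore contradict Assumption A. ∎

Next, the first statement of Theorem 3.7 does not extend to $k=2$ unless P = NP.

**Proposition 4.2.** *$\mathrm{CUM}_2$ is in P for the strictly convex rule $\alpha_j=2^{m-j}$.*

**Proof.** View the candidates other than $c$ as bins with two slots, and place the scores in decreasing order. Let $z$ be the largest score not yet placed.

If some bin has $s\ge1$ free slots and remaining allowance at least $sz$, put $z$ there. This is safe, since exchanging $z$ with any later item of that bin preserves a solution.

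Otherwise $z$ must go into a bin with two free slots. Choose one with the largest allowance, and reject if there is none or $z$ does not fit. Suppose a solution puts no copy of $z$ into this bin. Then its two items are each at most $z/2$. We may exchange its content with that of the bin containing $z$. ∎

Finally, diversity alone does not imply hardness unless P = NP, even for concave rules. The following rule is not pure.

**Proposition 4.3.** *CUM is in P for the concave rule $\alpha_j=M^m-M^j$ with $M=2^{m^3}$, which has $m$ distinct scores.*

**Proof.** If $k\ge M$, write the problem as an integer linear program with one variable for each candidate and position. Kannan's algorithm [10] solves a program with $p$ variables in time $p^{O(p)}$ times a polynomial in its length. Here $p\le m^2$, so $p^{O(p)}\le k^{O(1)}$.

Now let $k<M$. The problem is to cover bins by items whose sizes are powers of $M$. We place the items in decreasing order and accept if all bins end up covered.

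Before each step, consider every bin with $s\ge1$ free slots. Replace its remaining target $t$ by the least nonnegative integer that is at least $t$ and has base-$M$ digit sum at most $s$. This preserves the solutions, since any $s$ items have a sum with digit sum $s$. For $t>0$, the new target has the form $\lceil t/M^j\rceil M^j$, so it is easy to compute.

Put the largest remaining item $z$ into a nonfull bin $A$ with the largest remaining target. To see that this is safe, take a solution of the remaining problem in which $A$ has no copy of $z$. The load of $A$, and hence its target, is less than $z$.

Let $A'$ contain $z$, and let $s$ be the smaller of the numbers of free slots of $A$ and $A'$. Exchange the $s$ largest items of $A$ with $s$ items of $A'$ that include $z$. Bin $A$ is then covered by $z$.

If $A'$ receives all items of $A$, it is covered because its target is no larger than that of $A$. Otherwise its target has digit sum at most $s$. It receives the largest number with digit sum at most $s$ that does not exceed the old load of $A$, so it is again covered. ∎

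The mirror image of this rule, $\alpha_j=M^{m-j}$, is strictly convex. By Theorem 3.7 it is NP-complete to manipulate for every $k\ge4$.

## 5 Conclusions and Future Research

For regular scoring rules, and in particular for all convex ones, the number of distinct scores determines whether unweighted coalitional manipulation is NP-complete. The hardness direction is unconditional, and the converse uses Assumption A. For strictly convex rules, hardness holds for every fixed coalition size of at least four.

Manipulation is the special case of Possible Winner in which each vote is complete or empty. Theorem 3.7 therefore strengthens the hardness side of the dichotomy in [1, 2] for strictly convex rules: four empty votes suffice, all other votes may be complete, and purity is not needed.

Our proofs leave open the case of three manipulators for strictly convex rules with rapidly growing gaps. They also do not cover all irregular rules. Proposition 4.3 shows that, unless P = NP, a criterion for all scoring rules must depend on more than the number of distinct scores, and must distinguish a vector from its mirror image. Concave rules with unbounded gap ratios are a natural next class to examine.
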